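# Pup Matching: Approximation Ratios Below 2 and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pup Matching asks for the cheapest way to tow semitrailers, called pups, between given nodes of a network when each cab tows at most two. Bossert and Magnanti proved that their Matching Approximation has performance ratio 2 and asked for an algorithm with a smaller ratio. We show that its ratio is exactly 4/3 on directed networks if the pups share an origin, and is at most $2-\Omega(1/(r\log 2r))$ on symmetric networks if the pups have $r$ origins. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm has a constant ratio below 2 on acyclic networks in which all pups but one share an origin, or on symmetric networks with arbitrarily many origins. These results hold for Pup Matching and for its Network Loading formulation. For cabs of any fixed capacity $C$, we also show that the trivial ratio $C$ is optimal on directed networks with $C$ origins unless $\mathcal P=\mathcal{NP}$.

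## 1 Introduction

A motor carrier pays about as much to tow two short trailers as to tow one. It can therefore save up to half of its line-haul cost by routing these pups so that they travel in pairs. A pup may change partners along the way, and the following example shows that doing so can pay even when all pups leave the same terminal.

**Example 1** *A network has arcs $(o,u_1)$, $(o,u_2)$, $(w,z)$ of cost 1 and arcs $(u_1,w)$, $(u_2,w)$ of small cost $\epsilon$. Four pups start at $o$, bound for $u_1$, $u_2$, $z$, and $z$. The carrier can tow one $z$-pup to each of $u_1,u_2$ alongside the pup bound there, and then join the two $z$-pups at $w$. This costs $3+2\epsilon$. If no pup changes partners, the least cost is $4+\epsilon$.*

Bossert and Magnanti [5] modeled this problem as Pup Matching. Their Matching Approximation finds a cheapest plan without partner changes, and their Theorem 5 states that its absolute performance ratio is 2. Their three shortest path heuristics have the same ratio for the Network Loading formulation. In their conclusions they ask for an algorithm with a ratio below 2.

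We answer this question for directed networks and for symmetric networks, in which every road has the same cost in both directions. In the table, each ratio below 2 is achieved by the Matching Approximation, and "2 is optimal" means that a ratio of $2-\epsilon$, for any fixed $\epsilon>0$, would imply $\mathcal P=\mathcal{NP}$.

| Origins | Directed networks | Symmetric networks |
|---|---|---|
| One | $4/3$ (Theorem 1) | at most $4/3$ (Theorem 1) |
| Fixed $r\ge2$ | 2 is optimal (Theorem 3) | $2-\Omega(1/(r\log 2r))$ (Theorem 2) |
| Unrestricted | 2 is optimal (Theorem 3) | 2 is optimal (Theorem 5) |

In the directed case, adding a single pup with a second origin is enough to raise the best attainable ratio from at most 4/3 to 2.

Li, McCormick, and Simchi-Levi [14] introduced point-to-point delivery with trucks of capacity $C$, of which Pup Matching is the case $C=2$. They proved strong $\mathcal{NP}$-hardness and gave a polynomial algorithm for a fixed number of items. Barnhart and Kim [4] studied a related model in which every pup travels to or from one consolidation center.

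The problem is also a case of buy-at-bulk network design. For an undirected network with one sink, one cable type, and unit demands, Hassin, Ravi, and Salman [11] obtained the ratio $1+\rho$, where $\rho\ge 1$ is the ratio for Steiner tree. For $h$ terminal pairs in an undirected network with general costs, Gholami and Hajiaghayi [8] recently obtained $O(\log h)$. Neither bound is below 2. Andrews [1] proved polylogarithmic hardness for buy-at-bulk design, but such bounds require economies of scale that grow with the instance. Guruganesh, Iglesias, Ravi, and Sanità [9] showed that matching with three-terminal Steiner tree weights gives a 3/2-approximation for a different single-sink problem with two classes of terminals. Theirs is the analysis closest in spirit to Theorem 1.

Couëtoux, Nakache, and Vaxès [6] used a self-reduction to show that maximizing the number of colors on a path in an acyclic graph admits no constant ratio unless $\mathcal P=\mathcal{NP}$. We need a stronger gap, in which the good path uses every color exactly once. Our proof of it combines the partition systems of Lund and Yannakakis [15] and Feige [7] with recursive composition, as in [6] and [10]. Our symmetric reduction builds on the high-girth method of [1] and [2] and on Khot's smooth Label Cover [13].

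Section 2 states the model. Section 3 proves the ratios below 2, Section 4 gives the hardness results, and Section 5 lists remaining questions. The appendix contains the longest reduction.

## 2 Formulation and Notation

### 2.1 Problem Statement

An instance consists of a directed network $G=(N,A)$, arc costs $c_a\ge0$, and $K$ pups. Pup $k$ has an origin $O^k$ and a different destination $D^k$ that is reachable from it. The network is *symmetric* if the reverse of every arc is an arc of the same cost. We write $d(i,j)$ for shortest path distance and put $d_k=d(O^k,D^k)$.

A solution to the *Network Loading (NLP) formulation* chooses a path for each pup. Deleting cycles never raises the cost, so we take these paths to be simple. If $f_a$ pups use arc $a$, we place them in $\lceil f_a/2\rceil$ cabs of one or two pups, for a total cost of
$$\sum_{a\in A}c_a\lceil f_a/2\rceil .$$
Let $OPT$ denote the minimum cost.

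*Pup Matching* further requires an order of dispatch in which the pups of each cab are present when it leaves. This excludes the waiting rings of [5], so the Pup Matching optimum is at least $OPT$.

Throughout, every solution that we construct can be dispatched, and every lower bound applies to $OPT$. Our results therefore hold for both problems.

### 2.2 The Matching Approximation

For two pups $k$ and $l$, let
$$m(k,l)=\min\Big\{d_k+d_l,\ \min_{u,v\in N}\big[d(O^k,u)+d(O^l,u)+d(u,v)+d(v,D^k)+d(v,D^l)\big]\Big\}. \tag{1}$$
The inner expression is the cost of meeting at $u$ and parting at $v$.

The Matching Approximation of [5] partitions the pups into pairs, at cost $m(k,l)$, and singletons, at cost $d_k$. A weighted matching computation finds a partition of least total cost, which we denote by $MA$. Each pair can be dispatched independently of the others.

## 3 Approximation Ratios Below 2

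### 3.1 One Origin

The instances that give ratio 2 in [5] have many origins. For a single origin, a ratio of 3/2 follows from known facts. Replace $\lceil f/2\rceil$ by the concave function that is $0$ at $0$ and $(f+1)/2$ for $f>0$. This loses a factor of at most 3/2 and gives a problem with a tree optimum, and by Corollary 4 of [5] the Matching Approximation is no worse than any tree. The exact ratio is smaller.

**Theorem 1** *On directed networks in which all pups share an origin, or all share a destination, the absolute performance ratio of the Matching Approximation is $4/3$.*

**Proof.** Example 1 gives the lower bound. Reversing all arcs exchanges the two cases, so assume a common origin $o$.

Take an optimal NLP solution, cancel directed cycles in its total flow, and decompose that flow into paths from $o$ to the destinations. The cost does not increase, and the arcs in use form an acyclic graph. Process the cabs in reverse topological order of their tails, moving the pups of each cab from the head of its arc to the tail. Every pup thus retraces its path from its destination to $o$.

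We use this backward motion to build a random partition. Initially each pup holds a *single token* that represents its own delivery. Two single tokens at the same node may merge into a *double token*, which never splits. Tokens move with their holders, and each token pays $c_a$ when it crosses arc $a$.

All tokens end at $o$. A surviving single token for $k$ has paid at least $d_k$. A double token formed at $v$ from the tokens for $k$ and $l$ has paid, together with those two, at least
$$d(v,D^k)+d(v,D^l)+d(o,v)\ge m(k,l).$$
Hence in every outcome the total payment is at least $MA$.

Call a pup *new* until we process its first cab containing two pups, and *old* from then on. We maintain two conditions.

- A new pup holds exactly one token, which is single.
- An old pup holds at most one single token. It holds one with probability exactly $1/3$, and its expected number of double tokens is exactly $1/3$.

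Just before moving a cab with two pups $k$ and $l$, apply one of the following rules, using independent random choices.

1. *Both are old.* Do nothing.
2. *Both are new.* With probability $1/3$ each, leave their tokens alone, merge them and give the result to $k$, or merge them and give the result to $l$.
3. *Pup $k$ is new and pup $l$ is old.* If $l$ holds a single token, merge it with that of $k$ and give the result to $k$. Otherwise toss a fair coin to decide whether $k$ keeps its token or gives it to $l$.

Rules 1 and 2 clearly preserve the conditions. Under rule 3, a merge occurs with probability $1/3$, so $k$ has $1/3$ of a double token in expectation. The double tokens of $l$ are unchanged. Each of the two pups ends with a single token with probability $(2/3)(1/2)=1/3$.

An old pup therefore holds $2/3$ of a token in expectation. A cab with two pups carries $4/3$ tokens in expectation, and a cab with one pup carries $1$ or $2/3$. The expected payment is at most $\frac43OPT$. □

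### 3.2 Symmetric Networks with Few Origins

On a symmetric network, two pups with a common origin can be paired profitably whenever their paths come close to each other far from that origin. If pairing saves little, this limits the number of such pups that any one path can meet.

**Theorem 2** *Suppose that the network is symmetric and that the pups can be divided into $r$ groups, each with a common origin or a common destination. Then*
$$MA\le\Big(2-\frac{1}{2^{15}\,r\log_2 2r}\Big)OPT.$$

**Proof.** Put $\eta=1/(2^{11}r\log_2 2r)$. Fix an optimal NLP solution with paths $P_k$ of lengths $L_k$, and let $\Lambda=\sum_kL_k$. Let $w(k,l)$ be the total cost of the arcs on which $k$ and $l$ share a cab, and let $S$ be the sum of $w$ over all unordered pairs. Then $OPT=\Lambda-S$ and $2S\le\Lambda$.

*(a) Savings.* Define the nonnegative quantities
$$s(k)=L_k-d_k,\qquad s(k,l)=L_k+L_l-m(k,l).$$
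The largest total saving of a partition is $\sigma=\Lambda-MA$.

Build a partition greedily, always choosing a singleton or pair of largest saving among the remaining pups. Let $y_k$ be the saving of the part that contains $k$. Then
$$\sum_ky_k\le2\sigma,\qquad s(k)\le y_k,\qquad s(k,l)\le\max\{y_k,y_l\}.$$
Call $k$ *regular* if $y_k\le\eta L_k$. The paths of the other pups have total length at most $2\sigma/\eta$. For a regular pup $q$, shortcutting $P_q$ shows that
$$\text{the subpath of }P_q\text{ between nodes }x,x'\text{ has length at most }d(x,x')+\eta L_q. \tag{2}$$

*(b) If $k$ and $q$ are regular and $L_k\le L_q$, then $w(k,q)\le2\eta L_q$.* Write $w=w(k,q)$ and assume $w>0$. In the order of $P_k$, let $x$ be the tail of the first arc on which $k$ and $q$ share a cab, and let $x'$ be the head of the last. Let $\lambda\ge w$ be the length of $P_k$ from $x$ to $x'$.

If $P_q$ visits $x$ before $x'$, then $k$ can ride with $q$ between these nodes. So $w\le\lambda\le s(k,q)\le\eta L_q$.

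Otherwise put $\phi=d(O^q,\cdot)$, and give each arc $(i,j)$ of the two paths the slack $c_{ij}-\phi(j)+\phi(i)$. By symmetry this lies in $[0,2c_{ij}]$. The slacks along $P_q$ sum to $s(q)$, so the shared arcs have total slack at most $s(q)$. Following $P_k$ from $x$ to $x'$ gives
$$\phi(x')-\phi(x)\ge\lambda-s(q)-2(\lambda-w).$$
Following $P_q$ from $x'$ to $x$ gives
$$\phi(x)-\phi(x')\ge d(x',x)-s(q)\ge\lambda-s(k)-s(q).$$
Adding these yields $2w\le 2s(q)+s(k)\le3\eta L_q$, which proves (b).

*(c) Two kinds of pairs that we discard.* Write each pair with $w>0$ as $(k,q)$ with $L_k\le L_q$, breaking ties arbitrarily. Read $P_k$ starting from the common endpoint of the group of $k$. Let $x_{kq}$ be the last node in this reading that lies on an arc where $k$ and $q$ share a cab, and let $a_{kq}$ be the length of $P_k$ read up to that node.

Pairs containing a pup that is not regular contribute at most $2\sigma/\eta$ to $S$. For fixed $k$, the pairs with $a_{kq}<L_k/4$ use distinct arcs within one quarter of $P_k$. Such pairs therefore contribute at most $\Lambda/4$ in all.

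*(d) The remaining pairs.* Fix a regular pup $q$ and a group with common endpoint $o$. Consider the remaining pairs $(k,q)$ with $k$ in this group, and abbreviate $x_k=x_{kq}$ and $a_k=a_{kq}$. We have $L_k/4\le a_k\le L_q$ and $d(o,x_k)\le a_k$.

Let $k\ne l$ be two such pups with $a_k\le a_l$. In (1), let them travel together between $o$ and $x_k$. This gives $m(k,l)\le L_k+d(x_k,x_l)+L_l-a_l$, and hence
$$d(x_k,x_l)\ge a_l-s(k,l)\ge a_l-\eta\max\{L_k,L_l\}\ge(1-4\eta)a_l\ge a_l/2. \tag{3}$$

First take the pups with $a_k\le\eta L_q$. Every arc on which one of them shares a cab with $q$ has both ends within distance $\eta L_q$ of $o$. By (2), all these arcs lie in a subpath of $P_q$ of length at most $3\eta L_q$, which bounds their total contribution.

Divide the other pups into classes $\alpha<a_k\le2\alpha$, where $\alpha=2^j\eta L_q$ and $0\le j<J=\lceil\log_2(1/\eta)\rceil$. By (2), the nodes $x_k$ of one class lie in a subpath of $P_q$ of length at most $4\alpha+\eta L_q\le5\alpha$. By (3), they are more than $\alpha/2$ apart. So a class has at most 10 members, and by (b) it contributes at most $20\eta L_q$.

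Since $J\le12\log_22r$, summing over all groups and all $q$ bounds the contribution of the remaining pairs by
$$r(3+20J)\eta\Lambda\le\tfrac{243}{2048}\Lambda\le\Lambda/8.$$

*(e) Conclusion.* We have shown that $S\le2\sigma/\eta+3\Lambda/8$. Equivalently, $\frac\eta4(\Lambda-2S)+\sigma\ge\eta\Lambda/16$. Since $\Lambda-2S\ge0$,
$$2\,OPT-MA=(\Lambda-2S)+\sigma\ge\eta\Lambda/16\ge\eta\,OPT/16.\qquad\square$$

We have not tried to optimize the constant. A variant of the instance in Figure 9 of [5] shows that the dependence on $r$ is correct for this algorithm up to the logarithm.

**Example 2** *On a symmetric path with nodes $0,\dots,r$ and unit costs, send one pup from $i-1$ to $i$ for each $i$, and one more from $0$ to $r$. There are $r$ origins, $OPT=r$, and $MA=2r-1$. The ratio is $2-1/r$.*

## 4 Hardness of Approximation

### 4.1 Label Cover and Colored Paths

A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem [3] and parallel repetition [16]; see [7] for the degree conditions.

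> For every fixed $\delta>0$, it is $\mathcal{NP}$-hard to distinguish *satisfiable* instances, in which some labeling satisfies all edges, from *$\delta$-sound* instances, in which every labeling satisfies at most $\delta|E|$ edges. This holds with alphabet sizes and degrees bounded in terms of $\delta$, no isolated vertices, and equal degrees on $U$.

We first convert this gap into one about paths.

**Lemma 1** *Fix $\epsilon>0$. Consider an acyclic graph $F$ with a source $s$, a sink $t$, and arcs colored from a set of $\nu$ colors, in which every $s$–$t$ path has exactly $\nu$ arcs. It is $\mathcal{NP}$-hard to distinguish the following cases.*

*(Y) Some $s$–$t$ path uses every color exactly once.*

*(N) Every $s$–$t$ path uses at most $\epsilon\nu$ different colors.*

**Proof.** Put $M=\lceil2/\epsilon\rceil$, $\delta=1/(2M^2)$, and $\gamma=4^{-M}/2$, and take a Label Cover instance for this $\delta$.

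*The base graph.* The colors are the $n=|E|2^{|\Sigma_V|}$ pairs $(e,x)$ with $e\in E$ and $x\in\{0,1\}^{\Sigma_V}$. For a vertex $u\in U$ with label $a$, and a vertex $v\in V$ with label $b$, define
$$X(u,a)=\{(e,x):u\in e,\ x_{\pi_e(a)}=0\},\qquad X(v,b)=\{(e,x):v\in e,\ x_b=1\}.$$
Represent each such set by a directed path with one arc for each of its colors. Join the paths belonging to one vertex in parallel, and join the resulting pieces in series. Call this graph $H$.

The source–sink paths of $H$ correspond to labelings. Each has $\sum_{w\in U\cup V}\deg(w)2^{|\Sigma_V|-1}=n$ arcs. A labeling that satisfies every edge gives a path that uses every color exactly once.

For a $\delta$-sound instance, we claim that
$$\text{any collection of between }1\text{ and }M\text{ source–sink paths of }H\text{ misses at least }\gamma n\text{ colors.} \tag{4}$$
The collection gives each vertex a list of at most $M$ labels. Choosing from the lists at random shows that at most $M^2\delta|E|=|E|/2$ edges are satisfied by some pair of listed labels. For any other edge $e=(u,v)$, the image under $\pi_e$ of the list of $u$ is disjoint from the list of $v$. A color $(e,x)$ is missed if $x$ is 1 on the first of these sets and 0 on the second. At least a $4^{-M}$ fraction of the vectors $x$ have this property, which proves (4).

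*Composition.* Let $H_0$ be a single arc colored by the empty word. Obtain $H_{j+1}$ from $H_j$ by replacing each arc of color $\omega$ with a copy of $H$ in which each color $\chi$ is renamed $\omega\chi$. Then $H_j$ has $n^j$ colors, and all its source–sink paths have $n^j$ arcs. Choose a constant $T$ with $(1-\gamma)^T\le\epsilon/2$, and let $F=H_T$. This graph has polynomial size.

If the instance is satisfiable, using the satisfying path in every copy of $H$ gives (Y).

Suppose that it is $\delta$-sound. A source–sink path of $F$ induces one in each $H_j$. For a word $\omega$ of length $j$, let $\mu(\omega)$ be the number of arcs of color $\omega$ on that induced path. Let $p_j$ be the fraction of words of length $j$ with $\mu(\omega)>0$.

The average of $\mu$ over these words is 1. So at most a $1/M$ fraction have $\mu(\omega)>M$, and at least a $p_j-1/M$ fraction have $1\le\mu(\omega)\le M$. For each word of the latter kind, the path in $H_{j+1}$ crosses $\mu(\omega)$ copies of $H$ with prefix $\omega$. By (4), it misses at least $\gamma n$ of the colors $\omega\chi$. It misses all of these colors if $\mu(\omega)=0$. Therefore
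$$p_{j+1}\le p_j-\gamma(p_j-1/M).$$
It follows that $p_T\le1/M+(1-\gamma)^T\le\epsilon$, which is (N). □

### 4.2 Two Origins

We now turn each color into a pup that needs to cross one arc of that color. One further pup has to cross all of $F$, and it can give these pups a ride.

**Theorem 3** *For every fixed $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate Pup Matching, or its NLP formulation, within a factor $2-\epsilon$. This holds even if the network is acyclic, every arc costs 1, and all pups but one share an origin.*

**Proof.** Take $F$ from Lemma 1. Replace each arc $e=(i,j)$ by a path $i,e^-,e^+,j$ whose arcs cost $0,1,0$. The middle arc keeps the color of $e$. Add a node $o$ with a free arc to every $e^-$. For each color $\omega$, add a node $t_\omega$ with a free arc from $e^+$ for every arc $e$ of that color. Send one pup from $s$ to $t$, and one from $o$ to each $t_\omega$.

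In case (Y), the first pup follows the path that uses every color once. The pup bound for $t_\omega$ joins it on its arc of color $\omega$. The cost is $\nu$, and the cabs can be dispatched in topological order.

In case (N), the first pup uses $\nu$ arcs of cost 1 and misses at least $(1-\epsilon)\nu$ colors. The only arc entering $e^+$ is $(e^-,e^+)$, so the pup bound for $t_\omega$ must use an arc of color $\omega$. Each missed color thus requires a cab on a further arc of cost 1. Hence $OPT\ge(2-\epsilon)\nu$.

To obtain unit costs, let $z$ be the number of free arcs. Give each of them cost 1, and replace each original arc of cost 1 by a path of $\lambda=\lceil Kz/\epsilon\rceil$ unit arcs. The cost is now at most $(1+\epsilon)\lambda\nu$ in case (Y) and at least $(2-\epsilon)\lambda\nu$ in case (N). Since $\epsilon$ is arbitrary, the theorem follows. □

Both cost bounds, and the order of dispatch, remain valid if we identify $t$ with $o$, although the network is then no longer acyclic. So on directed networks the same hardness holds when every pup travels to or from a single center, which is the demand pattern of [4].

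### 4.3 Larger Cabs

If a cab tows up to $C$ pups, the cost becomes $\sum_ac_a\lceil f_a/C\rceil$. Every solution costs at least $\frac1C\sum_kd_k$, so sending each pup alone on a shortest path is a $C$-approximation. Nesting the preceding construction shows that this ratio is optimal unless $\mathcal P=\mathcal{NP}$.

**Theorem 4** *For every fixed integer $C\ge2$ and fixed $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate the problem with cab capacity $C$ within a factor $C-\epsilon$, even on acyclic networks with $C$ origins.*

**Proof.** Start with one arc of level 0, marked by the empty word. For $j=0,\dots,C-2$, replace each arc of level $j$, with word $\omega$, by a copy of $F$. Subdivide every arc of this copy into three. If its color was $\chi$, give its middle third level $j+1$ and word $\omega\chi$. Arcs of level $C-1$ cost 1, and all other arcs are free. The *block* of an arc is the subnetwork that eventually replaces it, or the arc itself at level $C-1$.

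For each level $j$, add an origin $o_j$ with free arcs to the tails of all blocks of that level. For each word $\omega$ of length $j\le C-1$, add a sink $t_\omega$ with free arcs from the heads of all blocks with word $\omega$. Send one pup from $o_j$ to $t_\omega$.

In case (Y), use the path with all colors in every copy of $F$. The resulting path crosses exactly one block for each word. Let each pup join this path for its own block. Each of the $\nu^{C-1}$ unit cost arcs on the path then carries $C$ pups, so the cost is $\nu^{C-1}$. The cabs can be dispatched in topological order.

Consider case (N). Origins have no entering arcs and sinks have no leaving arcs. So a pup whose word $\omega$ has length $j$ must cross some block with word $\omega$ from tail to head. Call the $\nu^{C-1-j}$ unit cost arcs on that crossing its *core*. Their words all extend $\omega$, so distinct cores of one level are disjoint.

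If $i<j$, the words on a core of level $i$ have at most $\epsilon\nu$ different letters in position $i+1$. Thus at most an $\epsilon$ fraction of the words of length $j$ are prefixes of words occurring on cores of level $i$. At least $(1-j\epsilon)\nu^j$ cores of level $j$ are therefore disjoint from all cores of smaller levels. The cost is at least
$$\sum_{j=0}^{C-1}(1-j\epsilon)\nu^{C-1}\ge(C-C^2\epsilon)\nu^{C-1}.$$
Since $\epsilon$ is arbitrary, the theorem follows. □

### 4.4 Symmetric Networks

We return to cabs of capacity 2. Unless $\mathcal P=\mathcal{NP}$, Theorem 2 rules out a symmetric version of Theorem 3. With arbitrarily many origins, however, symmetry does not help.

**Theorem 5** *For every fixed $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate Pup Matching, or its NLP formulation, within a factor $2-\epsilon$ on symmetric networks with an unrestricted number of origins, even if every arc costs 1.*

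**Proof.** See the appendix. □

## 5 Conclusions

Assuming $\mathcal P\ne\mathcal{NP}$, the ratio 2 of Bossert and Magnanti is the best constant attainable in general. On directed networks it can be lowered for one origin but not for two. On symmetric networks it can be lowered for every fixed number of origins but not uniformly in that number. In each of these cases where a smaller constant is attainable, the Matching Approximation attains one.

Several questions remain. The ratio 4/3 is exact for the Matching Approximation, but we do not know whether another algorithm does better for one origin. A logarithmic factor separates Theorem 2 from Example 2. Finally, our reductions say nothing about planar or Euclidean networks, which include the test problems of [5].

## A Hardness Proof for Symmetric Networks

We give each pup one route for each label of a Label Cover vertex. A satisfying labeling lets the pups share all their expensive edges. In a sound instance, these routes rarely overlap, and the scarcity of short cycles makes other routes useless. Fix a small $\delta>0$.

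**Smoothing.** Take a Label Cover instance for $\delta$, and let $T=\lceil1/\delta\rceil$. Form a new instance whose left vertices are the tuples in $U^T$, and whose right vertices are the $T$-tuples with one coordinate in $V$ and the others in $U$. Tuples are labeled coordinatewise.

For each left vertex $(u_1,\dots,u_T)$, each index $j$, and each edge $(u_j,v)\in E$, create an edge $e$ to the tuple that has $v$ in place of $u_j$. Each end $w$ of $e$ has a map $\pi_{e,w}$ from its labels to the label set $B_e$ of the right end. On the right this map is the identity. On the left it applies the map of $(u_j,v)$ in coordinate $j$. The edge is satisfied when the two values agree.

Call the new graph $(W,E')$. Satisfiability is preserved. So is $\delta$-soundness, since fixing $j$ and the other coordinates splits $E'$ into copies of $E$. If two labels of a left vertex differ in coordinate $j$, they can have equal values only on edges with index $j$. Hence, for every $w\in W$,
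$$\text{two distinct labels of }w\text{ have equal values on at most }\delta\deg(w)\text{ edges at }w. \tag{5}$$

Let the constant $\Delta$ bound the degrees. Regard each label set as a subset of $[n]=\{1,\dots,n\}$, for a constant $n\ge2$. Define the constants
$$\tau=\delta/n^2,\qquad\lambda=\lceil4/\delta\rceil,\qquad R=\lceil\lambda/\tau^2\rceil,\qquad Z=\lceil\lambda R\Delta/\tau\rceil,$$
and the set of *types* $\Theta=[\Delta+1]\times[n]$.

**Lemma 2** *There are an integer $Q$ and permutations $\varphi_{\theta,\rho}$ of $[Q]$, for $\theta\in\Theta$ and $\rho\in[R]$, with the following properties.*

*(i) For all $\theta\ne\theta'$ and all $Y,Y'\subseteq[Q]$,*
$$\sum_{\rho}\big|\varphi_{\theta,\rho}(Y)\cap\varphi_{\theta',\rho}(Y')\big|\le RQ\Big(\frac{|Y|}{Q}\cdot\frac{|Y'|}{Q}+\tau\Big).$$

*(ii) Let $\mathcal B$ be the bipartite multigraph with an edge from left node $i$ to right node $\varphi_{\theta,\rho}(i)$ for every $i,\theta,\rho$. For all but at most $\tau Q$ left nodes $i$, the nodes within distance $2Z$ of $i$ induce a forest.*

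**Proof.** Choose the permutations independently and uniformly, and let $Q\to\infty$.

The terms in (i) are independent hypergeometric variables with mean $|Y||Y'|/Q$. By Hoeffding's comparison with sampling with replacement [12], each such variable $\xi$ satisfies $\mathbb E\,e^{t(\xi-\mathbb E\xi)}\le e^{t^2Q/8}$. One inequality in (i) therefore fails with probability at most $e^{-2\tau^2RQ}\le e^{-2Q}$. There are at most $|\Theta|^24^Q$ such inequalities, so (i) holds with probability tending to 1.

For (ii), expose the edges at all nodes within distance $2Z$ of $i$, one at a time. Their number is bounded independently of $Q$, and each leads to a node already seen with probability $O(1/Q)$. The expected number of exceptional left nodes is thus $O(1)$. By Markov's inequality, (ii) also holds with probability tending to 1. □

These permutations depend only on $\delta$, so the reduction can treat them as fixed data and is deterministic.

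**Construction.** Give each incidence $(w,e)$ a number $j(w,e)\in[\Delta+1]$, so that incidences sharing a vertex or an edge get different numbers. A greedy assignment does this. For a label $a$ of $w$, put $\theta(w,e,a)=(j(w,e),a)$. Fix a linear order on $E'\times[R]$. Every edge created below stands for two opposite arcs.

For each $(e,\rho,b,i')$ with $e\in E'$, $\rho\in[R]$, $b\in B_e$, and $i'\in[Q]$, create a *bridge* $h$. This is an edge of cost $\lambda$ between two new nodes $h^-$ and $h^+$.

For each $(w,i)\in W\times[Q]$, create a pup $k$ with its own origin and destination. For each label $a$ of $w$, give $k$ a *chain*. This is a path from its origin to its destination that crosses the bridges
$$\big(e,\ \rho,\ \pi_{e,w}(a),\ \varphi_{\theta(w,e,a),\rho}(i)\big),\qquad e\ni w,\ \rho\in[R],$$
in the fixed order, each from $h^-$ to $h^+$. The other edges of the chain are new edges of cost 1, called *connectors*, and $k$ is their *owner*.

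Every chain of $k$ has $\ell_k=R\deg(w)$ bridges and $\ell_k+1$ connectors. Put $I=\sum_k\ell_k=2|E'|RQ$.

**Satisfiable instances.** Send each pup $(w,i)$ along the chain of the label that a satisfying labeling gives to $w$. The two ends of $e$ have the same value $b$. So every bridge $(e,\rho,b,i')$ is crossed by exactly two pups, one from each end of $e$. Pair these pups, and send pups singly on connectors. The fixed order on $E'\times[R]$ gives an order of dispatch. The cost is at most
$$\lambda I/2+2I\le(1+\delta)\lambda I/2. \tag{6}$$

**Sound instances.** We show that every NLP solution costs at least $(1-3\delta)\lambda I$. We may assume that it costs at most $\lambda I$. Its paths then have total length at most $2\lambda I$.

*(a) Most pups are typical.* Call $k=(w,i)$ *typical* if its path has length at most $\lambda\ell_k/\tau$ and $i$ is not an exceptional node of Lemma 2(ii). The sum of $\ell_k$ over the other pups is at most $2\tau I+\tau I$. The path of a typical pup has at most $Z$ connectors.

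*(b) The neighborhood of a typical pup has no cycle.* Let $\mathcal I$ be the multigraph whose nodes are the pups and the bridges, with one edge for each occurrence of a bridge on a chain of a pup. Map pup $(w,i)$ to left node $i$ of $\mathcal B$, and bridge $(e,\rho,b,i')$ to right node $i'$. Map each occurrence to the edge given by the permutation that defines it.

By the choice of the numbers $j(w,e)$, distinct edges at any node of $\mathcal I$ have distinct images. A cycle of $\mathcal I$ therefore maps to a closed walk that never immediately retraces an edge, and a forest contains no such walk. So the nodes of $\mathcal I$ within distance $2Z$ of a typical pup $k$ induce a forest.

The first connector on the path of $k$ belongs to $k$. The owners of consecutive connectors on this path are equal or have a bridge in common. Hence all these owners, and all their bridges, lie in the forest. In particular, the chains of each such owner are internally disjoint, since the forest has no parallel edges.

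*(c) A typical pup nearly follows a chain.* Let $G_k$ be the union of the chains of a typical pup $k$. Cut the path of $k$ at its nodes in $G_k$. Call a piece a *detour* if it is not an edge of $G_k$. A detour begins and ends on bridges of $k$, and it uses no connector of $k$.

A detour cannot join two different bridges of $k$. If it did, the owners of its connectors would give a walk in $\mathcal I$ between these bridges that avoids $k$, producing a cycle in the forest. So every detour joins the two ends of one bridge.

Next, every detour has at least $2R$ connectors. Contract every bridge to a node. The connectors of the detour then form a nonempty closed trail, which contains a cycle. Suppose that two consecutive connectors of this cycle have different owners. They meet at a bridge $h$, and the rest of the cycle gives a walk in $\mathcal I$ between the two owners that avoids $h$. This again produces a cycle in the forest. So all connectors of the cycle have one owner. The cycle then consists of two whole chains and has more than $2R$ connectors.

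It follows that the typical pups make at most $2\lambda I/(2R)\le\tau I$ detours in total. Replacing each detour of $k$ by its bridge gives a simple origin–destination path in $G_k$, which is a chain. Select this chain for $k$. For each pup that is not typical, select any chain.

The selected chains make $I$ bridge crossings. By (a) and the bound on detours, the solution itself makes all but at most $4\tau I\le\delta I$ of these crossings.

*(d) The selected chains rarely meet.* Let $X$ be the number of unordered pairs of selected crossings that use the same bridge. Since $t-\binom t2\le1$ for all integers $t\ge1$, the selected chains contain at least $I-X$ distinct bridges.

Let $p_w(a)$ be the fraction of the pups $(w,i)$ whose selected chain has label $a$. Two crossings of a bridge belonging to $e$ come from distinct pairs $(w,a)$ and $(w',a')$, where $w$ and $w'$ are ends of $e$ and $\pi_{e,w}(a)=\pi_{e,w'}(a')$. These pairs have different types. By Lemma 2(i), their contribution to $X$, summed over $\rho$, is at most
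$$RQ\big(p_w(a)\,p_{w'}(a')+\tau\big).$$

We sum this bound over all edges and all such unordered pairs.

- The products with $w\ne w'$ sum to the expected number of edges satisfied when each vertex $w$ draws its label independently from $p_w$. By soundness, this is at most $\delta|E'|$.
- By (5), the products with $w=w'$ sum to at most $\sum_w\delta\deg(w)/2=\delta|E'|$.
- Each edge has at most $2n^2$ pairs, so the terms $\tau$ sum to at most $2n^2\tau|E'|=2\delta|E'|$.

Thus $X\le4\delta RQ|E'|=2\delta I$. Together with (c), this shows that the solution loads a cab on at least $(1-3\delta)I$ distinct bridges. Its cost is therefore at least $(1-3\delta)\lambda I$.

**Summary.** Comparison with (6) gives a gap of $2(1-3\delta)/(1+\delta)$, which exceeds $2-\epsilon$ for small $\delta$. The network has polynomial size. Finally, subdivide each edge of cost $c$ into $2c$ edges of cost 1. This removes parallel edges and doubles the cost of every solution, so the gap is unchanged. □
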